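# A Note on the Sets of Densities at which Bayes Factors for a Point Null are Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a point null is tested against a non-parametric prior, the Bayes factor may miss some alternatives. We ask which sets of densities can be missed. For every prior, the missed set is star-shaped about the null density. Conversely, if the null is non-atomic, every uniformly integrable, star-shaped weak $G_\delta$ set is exactly the missed set of some prior. We also determine how wrong decisions propagate. Suppose the Bayes factor converges to the null in probability under finitely many alternatives. Then it does so under any mixture of these alternatives and the null in which the maximal posterior probabilities of the non-null components sum to at most one. If the null is non-atomic, no other density is forced: some prior is consistent at all of them.

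*MSC:* 62G20; 62C10

*Key words:* Bayes factor, Consistency, Misspecification, Star-shaped set, Random polynomial.

## 1 Introduction

A Bayesian test of fit compares a null density $f_0$ with a prior $\pi$ on the remaining densities by means of the Bayes factor $B_n$. Dass and Lee (2004) proved three facts about this test for arbitrary $\pi$. Under $f_0$, $B_n\to\infty$ almost surely. The set $\Theta$ of densities under which $B_n\to0$ almost surely has prior probability one. Finally, $\Theta$ contains every alternative in the Kullback-Leibler support of $\pi$. These facts identify some members of $\Theta$ but leave its shape open. Later work has mostly supplied further sufficient conditions for consistency; see Ghosal, Lember and van der Vaart (2008), McVinish, Rousseau and Mengersen (2009), Kleijn (2021), and the review of Chib and Kuffner (2016).

Outside the Kullback-Leibler support, the available description is that the nearer hypothesis wins. Under a sampling density $f$, it reads

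$$\frac1n\log B_n\longrightarrow-\operatorname*{ess\,sup}_{g\sim\pi}\int f\log\frac g{f_0}\,d\mu. \tag{1}$$

Results of this kind go back to Berk (1966). They were obtained under various regularity conditions by Walker, Damien and Lenk (2004) and, most recently, by Flynn, Larsson and Ramdas (2027). The right side of (1) is concave in $f$, so whenever (1) holds, the densities with a positive limit form a convex set. Grünwald and Langford (2007) showed by example that the nearest density need not win, even in a countable model. We know of no earlier result saying what replaces convexity when nothing is assumed about the prior.

This note gives two answers, one for each of two kinds of failure. The densities at which $B_n$ does not tend to zero always form a star-shaped set. For a non-atomic null and uniformly integrable closed sets, there is no other restriction. The densities at which $B_n$ tends to infinity obey a stronger rule, which lies strictly between star-shapedness and convexity. For a non-atomic null and closed sets of finite dimension, this rule is also exact.

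Our constructions use some older ideas. Densities that track the data on a fine partition appear in the counterexample of Barron, Schervish and Wasserman (1999). The limited independence of the values of a random polynomial is due to Joffe (1974), and underlies the secret sharing scheme of Shamir (1979). The topological part of the answer is in the spirit of Dembo and Peres (1994), who treat arbitrary tests; the geometric restrictions found here come from the form of the Bayes factor.

Section 2 states the theorems and Section 3 illustrates them. The proofs occupy Section 4, and Section 5 lists what remains open.

## 2 Inconsistency Sets of Bayes Factors

Let $\mathcal X$ be a Polish space, $\mu$ a $\sigma$-finite measure on it, and $\mathcal F\subset L^1(\mu)$ the set of all probability densities. Write $P_f$ for the law with density $f$. The *weak* topology on $\mathcal F$ is that of weak convergence of these laws. Fix a strictly positive $f_0\in\mathcal F$ and put $P_0=P_{f_0}$.

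A *prior* is a Borel probability $\pi$ on $\mathcal F$ with $\pi(\{f_0\})=0$. As usual, we use jointly measurable versions of the densities. For iid observations $X_1,X_2,\ldots$, the Bayes factor for $H_0:f=f_0$ against $H_1:f\ne f_0$ is

$$B_n=\frac{\prod_{i=1}^nf_0(X_i)}{\int\prod_{i=1}^ng(X_i)\,\pi(dg)}.$$

We study three sets:

$$\begin{aligned}
\Theta(\pi)&=\{f: B_n\to0,\ P_f^\infty\text{-a.s.}\},\\
\mathcal E(\pi)&=\{f:\limsup\nolimits_n B_n=\infty,\ P_f^\infty\text{-a.s.}\},\\
\mathcal W(\pi)&=\{f: B_n\to\infty\text{ in }P_f^\infty\text{-probability}\}.
\end{aligned}$$

Theorem 1 of Dass and Lee (2004) gives $f_0\in\mathcal W(\pi)$, and clearly $\mathcal W(\pi)\subseteq\mathcal E(\pi)\subseteq\mathcal F\setminus\Theta(\pi)$.

**Definition 1** *A set $A\subseteq\mathcal F$ is star-shaped if it contains $f_0$ and, with each of its members $a$, the segment $[f_0,a]=\{(1-t)f_0+ta:0\le t\le1\}$. It is uniformly integrable if $\sup_{a\in A}P_a(a/f_0>M)\to0$ as $M\to\infty$.*

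Every $L^1$-compact set is uniformly integrable. So is every set on which the Kullback-Leibler divergence $\int a\log(a/f_0)\,d\mu$ is bounded.

**Theorem 1** *The following hold for every prior $\pi$.*

*(a) The sets $\mathcal F\setminus\Theta(\pi)$ and $\mathcal E(\pi)$ are star-shaped.*

*(b) If $a\notin\Theta(\pi)$ and $a/f_0$ is bounded, then $(1-\beta)f_0+\beta a\in\mathcal E(\pi)$ for $0\le\beta<1$.*

*(c) If $A$ is uniformly integrable, then $\mathcal E(\pi)\cap A$ is a relative $G_\delta$ subset of $A$ in the weak topology.*

By (a), a Bayes factor that is consistent at all alternatives in some $L^1$-neighborhood of $f_0$ is consistent at all alternatives. By (b), among densities with $f/f_0$ bounded, $\mathcal F\setminus\Theta$ and $\mathcal E$ differ in at most one point on each ray from $f_0$. The converse is as follows.

**Theorem 2** *Suppose $P_0$ is non-atomic and $A\subseteq\mathcal F$ is uniformly integrable. The following are equivalent.*

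*(i) $A$ is a star-shaped weak $G_\delta$ set.*

*(ii) $A=\mathcal E(\pi)$ for some prior.*

*(iii) $A=\mathcal E(\pi)=\mathcal F\setminus\Theta(\pi)$ for some prior concentrated on countably many strictly positive densities.*

*In particular, if $A$ is also $L^1$-closed, then $A=\mathcal F\setminus\Theta(\pi)$ for some prior if and only if $A$ is star-shaped.*

The prior in (iii) is consistent at every density outside $A$, with no condition on that density. On $A$, however, its Bayes factor may oscillate. To describe outright convergence to the wrong hypothesis we need another notion.

**Definition 2** *For $A\subseteq\mathcal F$, let $H(A)$ be the set of all finite mixtures $f=\alpha_0f_0+\sum_{i=1}^k\alpha_ia_i$, with $k\geq 0$ and $a_i\in A$, such that*

$$\sum_{i=1}^k\operatorname*{ess\,sup}_x\frac{\alpha_ia_i(x)}{f(x)}\le1,\qquad\text{where }0/0=0. \tag{2}$$

The ratio in (2) is the posterior probability that an observation at $x$ came from the $i$th component. The null component is left out of the sum. For $k=1$ the condition always holds, so $H(\{a\})=[f_0,a]$.

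**Theorem 3** *For every prior $\pi$, $H(\mathcal W(\pi))=\mathcal W(\pi)$.*

**Theorem 4** *Suppose $P_0$ is non-atomic. Let $A\subseteq\mathcal F$ be a non-empty closed set contained in a finite dimensional subspace of $L^1(\mu)$; any finite set will do. Then there is a prior, concentrated on countably many strictly positive densities, for which*

$$B_n\to\infty,\ P_f^\infty\text{-a.s., for all }f\in H(A),\qquad B_n\to0,\ P_f^\infty\text{-a.s., for all }f\notin H(A).$$

Under the assumptions of Theorem 4, then, wrong decisions on $A$ force a wrong decision at $f$ if and only if $f\in H(A)$. Moreover, $A$ equals $\mathcal W(\pi)$ for some prior if and only if $H(A)=A$.

## 3 Examples

### 3.1 Two Normal Shifts

Let $f_0$, $a_1$ and $a_2$ be the $N(0,1)$, $N(-1,1)$ and $N(1,1)$ densities. If $\alpha_1,\alpha_2>0$, both suprema in (2) equal one. Hence $H(\{a_1,a_2\})=[f_0,a_1]\cup[f_0,a_2]$.

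Theorem 4 gives a Bayes factor that selects the null under either shift, yet rejects it under every mixture containing both. The proof shows more: under each such mixture, every density charged by the prior is farther from the truth than $f_0$ is, in the Kullback-Leibler sense.

### 3.2 Histograms with Three Cells

Let $f_0$ be uniform on $[0,1)$. Identify a histogram on three equal cells with its cell probabilities $(p_1,p_2,p_3)$, and take $a_1=(1,0,0)$, $a_2=(0,1,0)$. A mixture of $f_0,a_1,a_2$ has $\alpha_i=p_i-p_3$ for $i=1,2$. When $p_i>0$, the $i$th supremum in (2) is $1-p_3/p_i$. Therefore

$$H(\{a_1,a_2\})=\Big\{\frac{p_1p_2}{p_1+p_2}\le p_3\le\min(p_1,p_2)\Big\}.$$

This region is larger than the union of the two segments and smaller than their convex hull. A Bayes factor that converges to the null under $a_1$ and $a_2$ must do so under $(0.4,0.4,0.2)$, whatever the prior. It need not do so under $(0.41,0.41,0.18)$.

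Theorem 2 does provide a prior that fails only on the two segments. By Theorem 3, its Bayes factor cannot tend to infinity under both $a_1$ and $a_2$.

### 3.3 A Disc of Densities

With the same null, let $a_z(x)=1+\cos2\pi(x-z)$ for $z\in[0,1)$. The segments $[f_0,a_z]$ are the radii of a disc. The radii with irrational $z$ form a star-shaped $G_\delta$ set, so some prior fails on exactly this set.

No prior fails on exactly the radii with rational $z$. Otherwise, by Theorem 1(b) and (c), the rationals would equal the $G_\delta$ set $\{z:(f_0+a_z)/2\in\mathcal E(\pi)\}$, contrary to Baire's theorem.

## 4 Proof of Theorems

Only ratios to $f_0$ matter, so we take $\mu=P_0$ and $f_0\equiv1$. For a Borel set $\mathcal C\subseteq\mathcal F$, put

$$L_n(\mathcal C)=\int_{\mathcal C}\prod_{i=1}^ng(X_i)\,\pi(dg),\qquad L_n=L_n(\mathcal F)=1/B_n.$$

By the Hewitt-Savage zero-one law, $\liminf_nL_n$ is $P_f^\infty$-a.s. equal to a constant $\ell(f)\in[0,\infty]$. Thus $\Theta=\{\ell=\infty\}$ and $\mathcal E=\{\ell=0\}$.

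We use Theorem 1 of Dass and Lee (2004) in the following form. If $f>0$ and $\rho$ is a probability on $\mathcal F$ with no atom at $f$, then

$$\int\prod_{i=1}^n\frac{g(X_i)}{f(X_i)}\,\rho(dg)\to0,\quad P_f^\infty\text{-a.s.} \tag{3}$$

No positivity of $g$ is needed here: the left side is the likelihood ratio process of $\int P_g^\infty\rho(dg)$ with respect to $P_f^\infty$, and these laws are mutually singular.

For a uniformly integrable set $A$, let $\mathcal U$ be the $L^1$-closed convex hull of $A\cup\{f_0\}$. It is uniformly integrable and, by the Dunford-Pettis theorem, compact for $\sigma(L^1,L^\infty)$. Every coarser Hausdorff topology, in particular the weak topology, therefore agrees with $\sigma(L^1,L^\infty)$ on $\mathcal U$. The inequality $P_f^n(E)\le M^nP_0^n(E)+nP_f(f>M)$ shows that, for fixed $n$,

$$\sup_{f\in\mathcal U}P_f^n(E)\to0\quad\text{as }P_0^n(E)\to0. \tag{4}$$

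Both Theorem 1 and Theorem 3 come from splitting the sample.

**Lemma 1** *Let $f=ta+(1-t)r$ with $a,r\in\mathcal F$ and $0<t<1$. Generate each $X_i$ by tossing an independent coin, drawing from $a$ with probability $t$ and from $r$ otherwise. Let $Y_1,Y_2,\ldots$ be the successive draws from $a$, let $\nu_n$ count those made by time $n$, and let $\mathcal G$ be generated by the coins and the $Y_j$. Then*

$$E[L_n(\mathcal C)\mid\mathcal G]=\int_{\mathcal C}\prod_{j=1}^{\nu_n}g(Y_j)\Big(\int gr\,d\mu\Big)^{n-\nu_n}\pi(dg).$$

**Proof.** Given $\mathcal G$, the other $n-\nu_n$ observations are iid from $r$. Apply Tonelli's theorem. □

The $Y_j$ are iid from $a$ and independent of the coins. Write $L_k'$ for $L_k$ computed from $Y_1,\ldots,Y_k$. Since $\nu_n$ increases to infinity in steps of at most one, $\liminf_nL'_{\nu_n}=\ell(a)$ a.s.

**Proof of Theorem 1.** (a) Let $f=ta+(1-t)f_0$ with $0<t<1$. Lemma 1 with $r=f_0$ gives $E[L_n\mid\mathcal G]=L'_{\nu_n}$. The conditional Fatou lemma yields $\ell(f)\le\ell(a)$. Also $\ell(f_0)=0$ by (3). Both assertions follow.

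(b) Let $a\le M$, $0<\beta<1$ and $f=1-\beta+\beta a$. Put $\gamma=1/M$ and $r=1-\gamma(a-1)$. Then $r$ is a density, and $f=ta+(1-t)r$ with $t=(\beta+\gamma)/(1+\gamma)$. Setting $\kappa(g)=\int g(a-1)\,d\mu$, we have

$$\int gf\,d\mu=1+\beta\kappa(g),\qquad\int gr\,d\mu=1-\gamma\kappa(g).$$

Fix $C>0$ and let $\mathcal C_n=\{g:\kappa(g)\le C/n\}$. The density $\tilde g=gf/(1+\beta\kappa(g))$ equals $f$ only when $g=f_0$. Hence, by (3),

$$L_n(\mathcal C_n)\le e^{\beta C}\int\prod_{i=1}^n\frac{\tilde g(X_i)}{f(X_i)}\,\pi(dg)\to0,\quad P_f^\infty\text{-a.s.}$$

On the complement, Lemma 1 gives

$$E[L_n(\mathcal C_n^c)\mid\mathcal G]\le L'_{\nu_n}\exp\{-\gamma C(n-\nu_n)/n\}.$$

By Fatou's lemma, $\ell(f)\le e^{-\gamma C(1-t)}\ell(a)$. Since $\ell(a)<\infty$ and $C$ is arbitrary, $\ell(f)=0$.

(c) The map $f\mapsto P_f^n(E)$ is continuous on $\mathcal U$ when $E$ is a finite union of measurable rectangles. By (4), it is continuous for every Borel set $E$. Thus $f\mapsto P_f^\infty(\sup_{n\ge j}B_n>j)$ is lower semicontinuous on $\mathcal U$. By the zero-one law, $f\in\mathcal E$ exactly when this probability exceeds $1/2$ for all $j$. □

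The proof of Theorem 2 takes four more lemmas, in which $P_0$ is non-atomic. After an isomorphism of measure spaces, we may take $P_0$ to be Lebesgue measure on $[0,1)$. This preserves $\sigma(L^1,L^\infty)$, and hence the topology of $\mathcal U$.

A *dyadic partition* $\mathcal I$ divides $[0,1)$ into $2^r$ equal intervals, for some order $r$. We write $\hat P_n$ for the empirical measure, and $L_n^\rho$ for $L_n$ computed with the prior $\rho$.

The first lemma builds a prior that imitates a given histogram exactly until some cell receives too many observations, and then collapses.

**Lemma 2** *Let $h$ be a strictly positive density that is constant on the cells of a dyadic partition $\mathcal I$. Let $M_I$, $I\in\mathcal I$, be positive integers, and let $\epsilon>0$. There is a prior $\rho$ on finitely many strictly positive step densities such that, for every $f\in\mathcal U$:*

*(a) $\int f\log g\,d\mu<0$ for each $g$ charged by $\rho$;*

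*(b) with $P_f^\infty$-probability at least $1-\epsilon$, simultaneously for all $n$,*

$$L_n^\rho=\prod_{i=1}^nh(X_i)\ \text{ if }n\hat P_n(I)\le M_I\text{ for all }I,\qquad L_n^\rho\le2^{-n}\ \text{ otherwise}.$$

**Proof.** Put $N=1+\sum_IM_I$ and let $q>N$ be a prime. Divide each $I$ into $q^2$ equal intervals, labelled by the pairs $(u,v)\in\mathbb F_q^2$. Independently for each $I$, choose a polynomial $p_I$ over $\mathbb F_q$ uniformly among those of degree less than $M_I$. Let

$$G=\bigcup_I\{x\in I:v(x)=p_I(u(x))\},\qquad g=h\cdot\{(1-\eta)q1_G+\eta\},$$

where $\eta\in(0,1)$ is specified below. Since $P_0(G\cap I)=P_0(I)/q$, the function $g$ is a density. Let $\rho$ be its law.

Call $(X_1,\ldots,X_N)$ *degenerate* if two of the points have the same label $u$, or if some $M_I+1$ of them lie in $I\cap G$ for some $I$ and some possible $G$. A polynomial of degree less than $M_I$ is determined by $M_I$ values, so degeneracy has $P_0^N$-probability at most $(N^2+2^N)/q$. By (4), we may fix $q$ so large that, for all $f\in\mathcal U$, degeneracy has $P_f^N$-probability at most $\epsilon/2$ and $P_f(G)\le1/4$ for every possible $G$.

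There are finitely many possible $G$. By Hoeffding's inequality there is an $n_0\ge2$, not depending on $f\in\mathcal U$, for which the following has probability at least $1-\epsilon/2$: for all $n\ge n_0$, each $G$ omits at least half of $X_1,\ldots,X_n$. Put $\bar h=\max h$ and $\eta=(2\bar hq)^{-n_0}$. Then $g\le\bar hq$ everywhere, and $g\le\bar hq\eta$ off $G$. Therefore

$$\int f\log g\,d\mu\le\log(\bar hq)+\tfrac34\log\eta<0,$$

which is (a).

For (b), suppose that the event just described occurs and that there is no degeneracy. If no count exceeds its bound $M_I$ at time $n$, then $n<N$ and the labels $u(X_i)$ are distinct. Under $\rho$, the values of the polynomials at these labels are independent and uniform. The factors $(1-\eta)q1_G(X_i)+\eta$ are then independent with mean one, so $L_n^\rho=\prod_ih(X_i)$.

If some count exceeds its bound, then this first happened by time $N$. Hence each $G$ omits at least one of $X_1,\ldots,X_n$. By the choice of $n_0$, each $G$ omits at least $n/n_0$ of them. It follows that $\prod_ig(X_i)\le(\bar hq)^n\eta^{n/n_0}=2^{-n}$ for every $g$. □

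A *detector* is a quadruple $\tau=(\mathcal I,h,b,c)$, with $\mathcal I$ and $h$ as in Lemma 2, positive numbers $b=(b_I)_{I\in\mathcal I}$, and $c>0$. For a probability $P$, define

$$\Lambda_\tau(P)=\int\log h\,dP,\qquad\Gamma_\tau(P)=\max_{I\in\mathcal I}\frac{P(I)}{b_I}.$$

We write $\Lambda_\tau(f)$ and $\Gamma_\tau(f)$ when $P=P_f$. The detector *fires* at $f$ if $\Gamma_\tau(f)<1$ and $\Lambda_\tau(f)>c$. It is *silent* at $f$ if $\Lambda_\tau(f)<c\,\Gamma_\tau(f)$. These conditions define disjoint open subsets of $\mathcal U$.

We shall use a restatement of (2). For non-empty $A$, a density $f$ is in $H(A)$ if and only if

$$f=\alpha_0f_0+\sum_{i=1}^k\lambda_it_ia_i,\qquad\alpha_0\ge0,\quad\lambda_i>0,\quad\sum_i\lambda_i=1,\quad t_i\ge0,\quad t_ia_i\le f, \tag{5}$$

for some $a_i\in A$. To get (5) from (2), drop the terms with $\alpha_i=0$, choose $\lambda_i$ at least as large as the $i$th supremum, and put $t_i=\alpha_i/\lambda_i$. Thus all $t_i$ can be taken positive unless $f=f_0$, in which case we take $t_1=0$. The converse is immediate.

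**Lemma 3** *Let $A$ be as in Theorem 4 and let $f\in\mathcal F\setminus H(A)$. Then some detector fires at $f$ and is silent on $H(A)$.*

**Proof.** The set $D=\{ta:a\in A,\ t\ge0,\ ta\le f\}$ is compact, finite dimensional and contains $0$. So $V=f-\operatorname{conv}D$ is an $L^1$-compact convex set of non-negative functions. By (5), it misses the closed half-line $\{\alpha_0f_0:\alpha_0\ge0\}$. The Hahn-Banach theorem gives a bounded $w$ with

$$\int w\,d\mu\le0<\min_{v\in V}\int vw\,d\mu.$$

Subtracting its mean from $w$ preserves the strict inequality, because $v\ge0$. So does averaging $w$ over the cells of a fine enough dyadic partition, because $V$ is compact. For small $s>0$, the function $h=1+sw$ is then a strictly positive dyadic step density, and $s^{-1}\log h$ is uniformly close to $w$. Hence there is a $c$ with

$$0\le\max_{u\in D}\int u\log h\,d\mu<c<\int f\log h\,d\mu. \tag{6}$$

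For large $r$, let $\tau_r$ be the detector with this $h$ and $c$, the dyadic partition of order $r$, and $b_I=P_f(I)+P_0(I)/r$. It fires at $f$.

Suppose that for infinitely many $r$ it is not silent at some $a_r\in A$. Put $u_r=a_r/\Gamma_{\tau_r}(a_r)$. Then $\int u_r\log h\,d\mu\ge c$, and $\int_Iu_r\,d\mu\le P_f(I)+P_0(I)/r$ for every dyadic interval $I$ of order at most $r$. Along a subsequence, $u_r$ converges in $L^1$ to some $u=ta$ with $a\in A$ and $t\geq0$. The limit satisfies $\int_Iu\,d\mu\le P_f(I)$ for all dyadic $I$, so $u\le f$ and $u\in D$. This contradicts (6). Thus some $\tau=\tau_r$ is silent on $A$.

Finally, write any $f'\in H(A)$ as in (5). Since $t_ia_i\le f'$, we have $t_i\Lambda_\tau(a_i)<c\,\Gamma_\tau(f')$ for each $i$. Jensen's inequality gives $\Lambda_\tau(f_0)\le0$. By linearity, $\Lambda_\tau(f')<c\,\Gamma_\tau(f')$. □

The next lemma turns a sequence of families of detectors into one prior.

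**Lemma 4** *For each $k\geq1$, let $\mathcal T_k$ be a finite set of detectors, and let $S_k,F_k$ be compact subsets of $\mathcal U$. Suppose that all members of $\mathcal T_k$ are silent on $S_k$, and that at each point of $F_k$ some member fires. Then there is a prior on countably many strictly positive densities such that, $P_f^\infty$-a.s.,*

*(a) $B_n\to0$, if $f\notin\mathcal U$ or if $f\in F_k$ for all large $k$;*

*(b) $\limsup_nB_n=\infty$, if $f\in S_k$ for infinitely many $k$;*

*(c) $B_n\to\infty$, if $f\in S_k$ for all large $k$.*

*Every $g$ charged by this prior satisfies $\int f\log g\,d\mu<0$ for all $f\in\mathcal U$.*

**Proof.** *Densities outside $\mathcal U$.* Let $f\notin\mathcal U$. The set $\mathcal U$ is convex, and compact in the Hausdorff topology generated by the dyadic step functions. So there is such a function $w$, with rational values, for which

$$\max_{a\in\mathcal U}\int aw\,d\mu<0<\int fw\,d\mu.$$

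Since $\int w\,d\mu<0$ and $w$ takes a positive value, $\int e^{sw}d\mu=1$ for some $s>0$. We obtain countably many densities $h_j=e^{sw}$ with two properties: $\max_{a\in\mathcal U}\int a\log h_j\,d\mu<0$ for all $j$, and each $f\notin\mathcal U$ has $\int f\log h_j\,d\mu>0$ for some $j$. There is at least one $h_j$, because $\mathcal F$ is not uniformly integrable. By Hoeffding's inequality, choose $R_j\ge1$ with

$$\sup_{f\in\mathcal U}P_f^\infty\Big(\sup_n\prod_{i=1}^nh_j(X_i)>R_j\Big)\le2^{-j}. \tag{7}$$

*Choice of scales.* Call a probability $Q$ *$k$-close* to $f$ if $|Q(I)-P_f(I)|\le\theta_k$ for all cells of all detectors in $\mathcal T_k$. By compactness, we can choose $\theta_k>0$, with $\theta_k\le c/2$ for each of these detectors, so that:

- if $Q$ is $k$-close to a point of $S_k$, then $\Lambda_\tau(Q)\le(c-\theta_k)\Gamma_\tau(Q)$ for all $\tau\in\mathcal T_k$;
- if $Q$ is $k$-close to a point of $F_k$, then $\Gamma_\tau(Q)\le1$ and $\Lambda_\tau(Q)\ge c+\theta_k$ for some $\tau\in\mathcal T_k$.

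Take non-decreasing integers $D_k\ge2$ with $|\mathcal T_k|\le D_k$, and with $\sum_Ib_I\le D_k$ and $\max\log h\le D_kc/2$ for all $\tau\in\mathcal T_k$. Next take integers $N_k$ so large that $N_kb_I\ge1$ for all these detectors and

$$N_{k+1}\ge D_kD_{k+1}N_k,\qquad\theta_kN_k\ge k,\qquad D_k\sum_{m\ge N_k}e^{-\theta_km}\le2^{-k}.$$

Let $\Omega_k$ be the event that $\hat P_n$ is $k$-close to the sampling density for all $n\ge N_k/D_k$. By Hoeffding's inequality, we may also require that $\Omega_k$ have probability at least $1-2^{-k}$ under every density.

*The prior.* For $\tau\in\mathcal T_k$ and $N_k\le m<N_{k+1}$, let $\rho_{\tau,m}$ be given by Lemma 2 with $M_I=\lfloor mb_I\rfloor$ and $\epsilon=e^{-\theta_km}$. Define

$$z\pi=\sum_k\ \sum_{\tau\in\mathcal T_k}\ \sum_{N_k\le m<N_{k+1}}e^{-cm}\rho_{\tau,m}+\sum_j2^{-j}R_j^{-1}\delta_{h_j},$$

where $c$ is the threshold of $\tau$ and $z\in(0,2]$ is the normalizing constant. The last assertion of the lemma is clear. If $f\notin\mathcal U$, a single $h_j$ makes $L_n\to\infty$ a.s.

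Now let $f\in\mathcal U$. Put

$$\xi_{\tau,m}(n)=\exp\{n\Lambda_\tau(\hat P_n)-cm\}\,1\{n\Gamma_\tau(\hat P_n)\le m\},\qquad Z_k(n)=\sum_{\tau\in\mathcal T_k}\ \sum_{N_k\le m<N_{k+1}}\xi_{\tau,m}(n).$$

We claim that

$$zL_n-\sum_kZ_k(n)\to0,\quad P_f^\infty\text{-a.s.} \tag{8}$$

By (7) and the Borel-Cantelli lemma, the contribution of $h_j$ is at most $2^{-j}$ for all $n$, with finitely many exceptional $j$. Each contribution tends to zero, so their sum does too.

The error probabilities used in Lemma 2 are summable. Hence, for all but finitely many $(\tau,m)$,

$$|e^{-cm}L_n^{\rho_{\tau,m}}-\xi_{\tau,m}(n)|\le e^{-cm}2^{-n}\quad\text{for all }n.$$

For an exceptional pair, $L_n^{\rho_{\tau,m}}\to0$ by Lemma 2(a), and $\xi_{\tau,m}(n)$ vanishes for large $n$. This proves (8).

*Conclusion.* For $\tau\in\mathcal T_k$ we have $\Gamma_\tau\ge1/D_k$, so $\xi_{\tau,m}(n)=0$ when $n>D_km$. Also $\xi_{\tau,m}(n)\le e^{-cm/2}\leq e^{-\theta_km}$ when $n\le m/D_k$. Therefore

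$$Z_k(n)=0\ \text{ for }n\ge D_kN_{k+1},\qquad Z_k(n)\le2^{-k}\ \text{ for }n\le N_k/D_k. \tag{9}$$

Almost surely, $\Omega_k$ occurs for all large $k$. If it occurs and $f\in S_k$, then $\xi_{\tau,m}(n)\le e^{-\theta_km}$ for $n\ge N_k/D_k$. Together with (9), this gives

$$Z_k(n)\le2^{-k}\quad\text{for all }n. \tag{10}$$

If it occurs and $f\in F_k$, then for each $n$ with $N_k\le n<N_{k+1}$, some term with $m=n$ gives $Z_k(n)\ge e^{\theta_kn}\ge e^k$. With (8), this proves (a).

Part (c) follows from (8), (9) and (10) by dominated convergence. For (b), take $n_k=D_kN_k$. By (9), $Z_j(n_k)=0$ for $j<k$ and $Z_j(n_k)\le2^{-j}$ for $j>k$. So $\sum_jZ_j(n_k)\le2^{1-k}$ whenever (10) holds, and (8) completes the proof. □

The last lemma is purely geometric.

**Lemma 5** *Let $A$ be a star-shaped $G_\delta$ subset of $\mathcal U$. There are pairs $(S_m,F_m)$, $m\geq1$, of disjoint compact subsets of $\mathcal U$, with $S_m$ star-shaped, such that each point of $A$ lies in infinitely many $S_m$, and each point of $\mathcal U\setminus A$ lies in all but finitely many $F_m$.*

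**Proof.** If $A=\mathcal U$, take $S_m=\mathcal U$ and $F_m=\emptyset$. Otherwise, translate $f_0$ to the origin. Let $E$ be $L^1$ with the norm $\|x\|=\sum_j2^{-j}|\int_{I_j}x\,d\mu|$, where the $I_j$ run through the dyadic intervals. This norm induces the topology of $\mathcal U$.

Write $\mathcal U\setminus A$ as an increasing union of non-empty compact sets $C_k$, and define

$$\delta_k(x)=\min\Big\{\frac1{k+1},\ \operatorname{dist}([0,x],C_k)\Big\},\qquad x\in E.$$

This function is continuous in $x$, and $\delta_k(sx)$ is non-increasing in both $k$ and $s>0$. On $A$, all $\delta_k$ are positive. At a point of $\mathcal U\setminus A$, they vanish for large $k$.

For $j\ge k$, consider the open cone

$$V_{k,j}=\{sx:s>0,\ x\ne0,\ \delta_k(x)<1/j,\ \delta_j(x)>0\}.$$

For $x\ne0$, put $\psi_{k,j}(x)=\operatorname{dist}(x,E\setminus V_{k,j})/\|x\|$. This function takes values in $[0,1]$, is continuous, is constant along rays, and is positive exactly on $V_{k,j}$. For $i\ge0$, define

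$$\begin{aligned}
S_{k,j,i}&=\{0\}\cup\{x\in\mathcal U\setminus\{0\}:\delta_k(x)\ge1/(j+1),\ 2^{-i-1}\le\psi_{k,j}(x)\le2^{-i}\},\\
T_{k,j,i}&=\{x:\|x\|<1/(k+j+i)\}\cup\{x\ne0:\delta_k(x)>0,\ 2^{-i-2}<\psi_{k,j}(x)<2^{-i+1}\}.
\end{aligned}$$

The first set is compact and star-shaped. The second is open and contains the first. Enumerate the triples by $m$, and let $F_m=\mathcal U\setminus T_m$.

The origin lies in every $S_m$. For $a\in A\setminus\{0\}$ and any $k$, there is a $j\ge k$ with $1/(j+1)\le\delta_k(a)<1/j$. Then $a\in V_{k,j}$, so $a\in S_{k,j,i}$ for some $i$. Thus $a$ lies in infinitely many $S_m$.

Let $f\in\mathcal U\setminus A$, with $\delta_{k_0}(f)=0$. Only finitely many of the balls in the definition of $T_{k,j,i}$ contain $f$. For the other part of $T_{k,j,i}$ to contain $f$, we need $\delta_k(f)>0$, and hence $k<k_0$. Fix such a $k$, and take $j\ge k_0$ with $1/j\le\delta_k(f)$. Then $\delta_k(sf)\ge1/j$ for $s\le1$, while $\delta_j(sf)=0$ for $s\ge1$. So $f\notin V_{k,j}$ and $\psi_{k,j}(f)=0$. Only finitely many pairs $(k,j)$ remain, and each allows at most three values of $i$. Hence $f$ lies in finitely many $T_m$. □

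**Proof of Theorem 2.** Plainly (iii) implies (ii). Under (ii), Theorem 1 shows that $A$ is star-shaped and is a $G_\delta$ in $\mathcal U$. Since $\mathcal U$ is closed in the metrizable weak topology of $\mathcal F$, we obtain (i).

Assume (i), and take the pairs of Lemma 5. For $a\in S_m$, the set $H(\{a\})=[f_0,a]$ lies in $S_m$ and so misses $F_m$. By Lemma 3 and the compactness of $F_m$, there is a finite set $\mathcal T(a)$ of detectors, all silent at $a$, one of which fires at each point of $F_m$. They remain silent on a compact neighborhood $S(a)$ of $a$ in $\mathcal U$. Finitely many such neighborhoods cover $S_m$.

List the corresponding triples $(\mathcal T(a),S(a),F_m)$, first for $m=1$, then for $m=2$, and so on. Apply Lemma 4 to this sequence. Part (b) gives $A\subseteq\mathcal E(\pi)$, and part (a) gives $\mathcal F\setminus A\subseteq\Theta(\pi)$. This is (iii).

If $A$ is $L^1$-closed, then $\mathcal U\setminus A$ is a countable union of intersections of $\mathcal U$ with closed $L^1$-balls. These are weakly compact, so $A$ is a weak $G_\delta$. The final assertion now follows from the equivalence and Theorem 1(a). □

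**Proof of Theorem 3.** Here $P_0$ may have atoms. The inclusion $\mathcal W\subseteq H(\mathcal W)$ is trivial, and $f_0\in\mathcal W$. Let $f\in H(\mathcal W)\setminus\{f_0\}$, and write it as in (5) with $a_i\in\mathcal W$ and $t_i>0$. Integrating $t_ia_i\le f$ gives $t_i\le1$. If some $t_i=1$, then $f=a_i$ and we are done.

Otherwise $f=t_ia_i+(1-t_i)r_i$ for densities $r_i$, and (5) yields

$$\sum_i\lambda_i(1-t_i)r_i=\alpha_0f_0,\qquad\alpha_0=\sum_i\lambda_i(1-t_i)>0.$$

Thus $f_0\equiv1$ is a convex combination of the $r_i$. Consequently, every density $g$ lies in at least one of the sets $\mathcal C_i=\{g:\int gr_i\,d\mu\le1\}$, and $L_n\le\sum_iL_n(\mathcal C_i)$.

Fix $i$ and apply Lemma 1 to $f=t_ia_i+(1-t_i)r_i$. It gives $E[L_n(\mathcal C_i)\mid\mathcal G]\le L'_{\nu_n}$, and therefore

$$E\min\{L_n(\mathcal C_i),1\}\le E\min\{L'_{\nu_n},1\}.$$

The right side tends to zero, because $a_i\in\mathcal W$, $\nu_n\to\infty$, and $\nu_n$ is independent of the $Y_j$. So each $L_n(\mathcal C_i)$ tends to zero in probability under $f$. The same is true of $L_n$, and $f\in\mathcal W$. □

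**Proof of Theorem 4.** The set $A$ is $L^1$-compact, hence uniformly integrable, and $H(A)\subseteq\mathcal U$. By Lemma 3, $\mathcal U\setminus H(A)$ is the union of the open sets on which certain detectors fire, all of these detectors being silent on $H(A)$. In particular, $H(A)$ is compact.

Countably many of the detectors, say $\tau_1,\tau_2,\ldots$, suffice to cover $\mathcal U\setminus H(A)$. Let $c_j$ be the threshold of $\tau_j$. Apply Lemma 4 with $\mathcal T_k=\{\tau_1,\ldots,\tau_k\}$, $S_k=H(A)$ and

$$F_k=\bigcup_{j\le k}\{f\in\mathcal U:\Gamma_{\tau_j}(f)\le1-1/k,\ \Lambda_{\tau_j}(f)\ge c_j+1/k\}.$$

If $H(A)=\mathcal U$, take $\mathcal T_k$ and $F_k$ empty. Every point of $\mathcal U\setminus H(A)$ lies in $F_k$ for all large $k$, so parts (a) and (c) of the lemma give the result. □

## 5 Discussion

Theorems 1 and 3 apply to every prior, including Dirichlet mixtures, Pólya trees and infinite dimensional exponential families. The priors in Theorems 2 and 4 are not meant for use. They show that, within the stated classes of sets, any further geometric property of the missed set must come from an assumption on the prior.

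Some restriction on size is needed in Theorem 2. The whole of $\mathcal F$ is closed and star-shaped, but $\Theta(\pi)$ is never empty, by Theorem 2 of Dass and Lee (2004). We do not know exactly which sets occur without uniform integrability. Nor do we have a description of $\mathcal W(\pi)$ for infinite dimensional sets, or a version of Theorem 3 with almost sure convergence in its conclusion.
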